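\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Walk}{\textnormal{\textsc{Walk}}}
\newcommand{\Hubs}{\textnormal{\textsc{Hubs}}}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}
\newcommand{\Parent}{\textnormal{\textsc{Parent}}}

\title{Local Access to an Exactly Uniform Spanning Converging Forest\\ of an Evolving Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform spanning converging forests are the main sampling tool for the forest matrix of a digraph. We study how to access such a forest while the digraph evolves. We give a data structure for simple unweighted digraphs on $n$ nodes that inserts or deletes an edge in $n^{o(1)}$ expected amortized time and reports the parent of a node in $n^{o(1)}$ expected time. The forest is implicit. Within a session of adaptively chosen queries, the answers have exactly the joint distribution given by one uniform forest of the current digraph. The updates must be oblivious, a session may not depend on the answers of earlier sessions, and different sessions need not be independent. More generally, consider an absorbing Markov chain in which a walk from any state visits that state at most $\beta\le n$ times in expectation. Under the same conditions, we support replacement of a row, exact access to a random forest, and exact sampling of an entire trajectory in implicit form, in time $2^{O(\sqrt{\log n\log(\beta\log n)})}$ per operation. Under the OMv conjecture, subpolynomial time is impossible for general chains when $\beta$ is a fixed positive power of $n$.
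\end{abstract}

\section{Introduction}

The forest matrix $\mathbf{\Omega}=(\mathbf I+\mathbf L)^{-1}$ of a digraph with Laplacian $\mathbf L$ is used in opinion dynamics, centrality analysis and graph signal processing. Its entry $\omega_{ij}$ is the probability that $j$ is the root of $i$ in a uniform spanning converging forest~\cite{CS97}. For this reason, many algorithms for $\mathbf\Omega$ sample forests instead of inverting a matrix. On a static digraph with $n$ nodes, Wilson's algorithm draws one forest in $O(n)$ expected time~\cite{Wi96,SZ23}.

On an evolving digraph, this cost would be paid after every change. Sun, Zhou and Zhang~\cite{SZZ24} asked whether uniform forests can be kept available without resampling. They proposed a list of forests that is updated by duplication and pruning. Their updates are fast, but the members of the list become dependent, and a forest picked from it need not be uniform (Example~\ref{ex:list}).

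Drawing only the part of a forest that a query needs does not remove the difficulty. A single walk of Wilson's algorithm can have $\Theta(n)$ steps, as in the complete digraph. Storing walks in advance is not enough either. In a digraph they may all pass through one node, and an update at that node invalidates all of them.

In this paper, we show that an exactly uniform forest of any evolving simple digraph can be accessed in subpolynomial time, provided that it is revealed on demand. All time bounds are in expectation, update times are amortized, and the adversary is oblivious in the sense of Section~\ref{sec:problem}. Our contributions are the following.

(i) For a static absorbing Markov chain, we give an exact sampler that reveals the parents of adaptively chosen nodes. Each new node requires one random walk, stopped at the nodes revealed earlier. The sampler needs neither loop erasure nor rejection.

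(ii) For evolving simple digraphs, we implement this sampler with update and query time $2^{O(\sqrt{\log n\log\log n})}$. The only property we use is that a walk returns to its starting node few times. Subpolynomial time is therefore attained for every absorbing chain with $n^{o(1)}$ expected returns, without any assumption of reversibility or rapid mixing. This includes uniform spanning trees of bounded-degree graphs with $n^{o(1)}$ resistance diameter. The same structure samples entire trajectories of the chain.

(iii) We show that, under the OMv conjecture, a bound on returns is needed for general chains. If $\beta=n^{\delta}$ expected visits are allowed, then updates and queries cannot both take time $O(\beta^{1/2-\epsilon})$.

\section{Related Work}

This section compares our results with earlier work and credits the ideas on which they build.

Forest sampling rests on the matrix-forest theorem~\cite{CS97} and Wilson's algorithm~\cite{Wi96}. The inequality behind Lemma~\ref{lem:two} is due to Sun and Zhang~\cite{SZ23}. The closest work is~\cite{SZZ24}, which poses the dynamic problem and gives the estimators \textsc{SFQ} and \textsc{SFQPlus}. Exact dynamic samplers are known for graphical models with weak local interactions~\cite{FVY19}, but acyclicity is a global constraint. Our notion of a forest revealed on demand is that of local access to a random object~\cite{GGN10,BRY20}. We know of no earlier algorithm with sublinear update and query time that gives exact access to a uniform forest of an arbitrary evolving digraph.

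Stored random walks have been used for dynamic PageRank~\cite{BCG10} and dynamic Schur complements of undirected graphs~\cite{DGGP19}. Peng, Sachdeva, Yang and Zhao~\cite{PSYZ26} maintain random-walk quantities on undirected expanders, and on digraphs that mix rapidly and have a nearly uniform stationary distribution. Those assumptions make the walks short and their congestion small. Our chains need have neither property. Goranci, Kyng, Probst Gutenberg, Zhao and Z\"ocklein~\cite{GKPZZ26} approximate effective resistances of undirected graphs under edge insertions in subpolynomial time. Their auxiliary terminals serve a purpose similar to that of our hubs.

Several of our ingredients have predecessors. Stitching stored walks goes back to~\cite{DGP08}, and stored pieces of walks are used to sample arborescences in~\cite{AHSS21}. Our rebuilding schedule follows Bentley and Saxe~\cite{BS80}. Spanning trees of undirected graphs are lifted from a Schur complement in~\cite{DPPR17}, using a Cayley-type identity like the one in Lemma~\ref{lem:refine}. If each walk ranks the nodes by first visit, our hub sets resemble approximately stable committees~\cite{JMW20}. Here they must be found from a limited supply of stored walks and must be independent of the walks that they later stop.

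\section{Preliminaries}

We collect here the notation for chains and forests. The symbol $\widetilde O$ hides factors polylogarithmic in $n$.

\subsection{Absorbing Chains and Stopped Walks}

Let $V=\{1,\dots,n\}$, and let $\Delta$ be an additional absorbing node. A \emph{chain} $P$ assigns to each $v\in V$ a probability distribution $P(v,\cdot)$ on $V\cup\{\Delta\}$, called the \emph{row} of $v$. We assume that one sample from a row, or one uniform random integer, takes constant time.

A path may repeat nodes. Its \emph{steps} are its pairs $(x,y)$ of consecutive nodes, and $x$ is the \emph{tail} of the step. The weight $w(\gamma)$ of a path $\gamma$ is the product of $P(x,y)$ over its steps. The weight of a family of paths is the product of their weights. For $H\subseteq V$, let $\W(x,H)$ be the law of the walk from $x$ stopped at the first time, possibly zero, at which it is in $H\cup\{\Delta\}$.

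\begin{definition}
A chain is \emph{$\beta$-transient} if, for every $v\in V$, the walk from $v$ visits $v$ at most $\beta$ times in expectation, counting time zero.
\end{definition}

In such a chain every return probability is at most $1-1/\beta$. Thus, for any starting node, any $v\in V$ and any integer $b\ge0$,
\begin{equation}\label{eq:tail}
\Pr(\text{the walk visits $v$ more than $b$ times})\le e^{-b/\beta}.
\end{equation}
In particular, the walk reaches $\Delta$ almost surely.

\subsection{Spanning Converging Forests and Forest Matrix}

A \emph{forest} is a map $\phi:V\to V\cup\{\Delta\}$ whose iterates take every node to $\Delta$. We call $\phi(v)$ the \emph{parent} of $v$. The \emph{root} $r_\phi(v)$ is the last node before $\Delta$ on the way from $v$. The forest distribution of a chain is
\[
\mu(\phi)\propto\prod_{v\in V}P(v,\phi(v)).
\]

Let $\mathcal G=(V,E)$ be a simple unweighted digraph with out-degrees $d_v$, out-neighborhoods $N_v^+$ and in-neighborhoods $N_v^-$. Write $\mathbf A$ for its adjacency matrix, $\mathbf D=\operatorname{diag}(d_v)$, $\mathbf L=\mathbf D-\mathbf A$ and $\mathbf\Omega=(\mathbf I+\mathbf L)^{-1}=(\omega_{ij})$. The \emph{chain of $\mathcal G$} moves from $v$ to a uniform element of $N_v^+\cup\{\Delta\}$. Its forests of positive weight, with $\Delta$ removed, are the spanning converging forests of $\mathcal G$. All have weight $\prod_v(1+d_v)^{-1}$, so $\mu$ is uniform on them.

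\begin{lemma}\label{lem:two}
The chain of a simple unweighted digraph is $2$-transient.
\end{lemma}
\begin{proof}
The matrix of expected visits is $(\mathbf I-(\mathbf I+\mathbf D)^{-1}\mathbf A)^{-1}=\mathbf\Omega(\mathbf I+\mathbf D)$. Hence $\mathbf\Omega$ is nonnegative, and its rows sum to one because $\mathbf L\mathbf 1=\mathbf 0$. The identity $\mathbf\Omega(\mathbf I+\mathbf L)=\mathbf I$ gives $(1+d_v)\omega_{vv}=1+\sum_{u\in N_v^-}\omega_{vu}\le2$.
\end{proof}

\section{Exact Query of a Random Forest for Static Graphs}

In this section the chain is fixed and $\beta$-transient for some finite $\beta$. We reduce parent queries to the sampling of stopped walks.

\subsection{Skeletons}

Let $C\subseteq V$ be the set of nodes revealed so far. A \emph{$C$-excursion} is a path with at least one step that starts in $C$, ends in $C\cup\{\Delta\}$, and has no interior node in $C\cup\{\Delta\}$. A \emph{$C$-skeleton} is a family $\gamma=(\gamma_u)_{u\in C}$, where $\gamma_u$ is a $C$-excursion from $u$, such that the arrows from $u$ to the end of $\gamma_u$ form no cycle. Let $\mu_C(\gamma)\propto w(\gamma)$. There is one $\emptyset$-skeleton. The $V$-skeletons are the forests, and $\mu_V=\mu$.

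To reveal a node $c\notin C$, let $J$ be the set of $u\in C$ for which $\gamma_u$ visits $c$. For $u\in J$, let $\alpha_u$ be the part of $\gamma_u$ up to its first visit to $c$, and let $\eta_u$ be the part from its last visit to $c$. For $u\notin J$, put $\alpha_u=\gamma_u$.

Following the paths $\alpha_u$ leads from any node of $C$ to either $\Delta$ or $c$. Let $T_\Delta$ consist of $\Delta$ and the nodes that lead to it. For $u\in J$, let $T_u$ consist of the nodes that reach $c$ through $\alpha_u$, including $u$. These blocks partition $C\cup\{\Delta\}$. Define $f:J\to J\cup\{\Delta\}$ by requiring that $\eta_u$ end in $T_{f(u)}$. Since $\gamma$ has no cycle, neither does $f$.

\subsection{Revealing One Node}

Algorithm~\ref{alg:refine} cuts all excursions at $c$ and gives $c$ one of the removed final parts. The first revealed node is denoted by $c_1$.

\begin{algorithm}[ht]
\caption{$\Refine(c,X)$}\label{alg:refine}
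\KwIn{the current $C$-skeleton $\gamma$, a node $c\notin C$, a walk $X\sim\W(c,C)$}
\KwOut{the parent of $c$}
\eIf{$J=\emptyset$}{
 $\gamma_c\gets$ the part of $X$ from its last visit to $c$\;
}{
 $u\gets$ the element of $J$ with $c_1\in T_u$ if there is one, and $\min J$ otherwise\;
 \While{$f(u)\ne\Delta$}{$u\gets f(u)$\;}
 $\gamma_c\gets\eta_u$, and $\gamma_{u'}\gets\alpha_{u'}$ for all $u'\in J$\;
}
$C\gets C\cup\{c\}$\;
\Return the second node of $\gamma_c$\;
\end{algorithm}

\begin{lemma}\label{lem:refine}
If $\gamma\sim\mu_C$ and $X\sim\W(c,C)$ are independent, then Algorithm~\ref{alg:refine} produces a skeleton with law $\mu_{C\cup\{c\}}$. It preserves the first step of every $\gamma_u$ with $u\in C$. If $C\neq\emptyset$, it also preserves the last step of the concatenated path from $c_1$ to $\Delta$.
\end{lemma}
\begin{proof}
An \emph{exit path} is a path from $c$ to $C\cup\{\Delta\}$ with no interior node in $C\cup\{c,\Delta\}$. Let $\Gamma\in[1,\beta]$ be the total weight of the paths from $c$ to $c$ that avoid $C\cup\{\Delta\}$, including the path with no steps. The part of $X$ from its last visit to $c$ is an exit path with law $\nu(\eta)=\Gamma w(\eta)$.

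Fix a family $\alpha=(\alpha_u)_{u\in C}$ of $(C\cup\{c\})$-excursions. If its arrows contain a cycle, it occurs in no skeleton of either kind. Otherwise it determines $J$ and the blocks. Moreover, $(\alpha,\eta)$ is a $(C\cup\{c\})$-skeleton exactly when $\eta$ is an exit path ending in $T_\Delta$. Give each input skeleton the unnormalized mass $w(\gamma)$. We show that each such output $(\alpha,\eta)$ receives mass $w(\alpha)\nu(\eta)$.

If $J=\emptyset$, this is immediate. Otherwise, sum over the parts between the first and last visits to $c$. This gives $(\alpha,(\eta_u)_{u\in J})$ the mass
\[
w(\alpha)\prod_{u\in J}\nu(\eta_u)\cdot\mathbb I_{\{f\text{ has no cycle}\}}.
\]
So let the $\eta_u$ be independent with law $\nu$, and let $p_v$ be the probability that one of them ends in $T_v$.

Let $\mathbf F$ be the $J\times J$ matrix with entries $\mathbb I_{\{f(u)=v\}}$. If $f$ has a cycle, the corresponding rows of $\mathbf I-\mathbf F$ sum to zero. Otherwise $\mathbf F$ is nilpotent and $\det(\mathbf I-\mathbf F)=1$. The rows of $\mathbf F$ are independent, each with mean $\mathbf p^\top=(p_v)_{v\in J}$. Hence
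\[
\Pr(f\text{ has no cycle})=\E\det(\mathbf I-\mathbf F)=\det(\mathbf I-\mathbf 1\mathbf p^\top)=1-\sum_{v\in J}p_v=p_\Delta .
\]
If $p_\Delta=0$, all the masses in question are zero. Suppose that $p_\Delta>0$. The index $u$ selected by the algorithm depends only on $\alpha$ and $f$, and $f(u)=\Delta$. Given $f$, the path $\eta_u$ therefore has law $\nu$ conditioned on ending in $T_\Delta$. The output mass is $w(\alpha)\,p_\Delta\,\nu(\eta)/p_\Delta$, as required.

In both cases the output mass is $\Gamma w(\alpha)w(\eta)$, with $\Gamma$ independent of $\alpha$ and $\eta$. This proves the first claim. By induction from $C=\emptyset$, it also shows that the normalizing constant of each $\mu_C$ is finite and positive.

Each $\alpha_u$ has at least one step, so first steps are preserved. If $c_1\in T_\Delta$, the path from $c_1$ is unchanged. Otherwise the old and new paths from $c_1$ both end with the selected $\eta_u$, followed by the same excursions from nodes of $T_\Delta$.
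\end{proof}

\begin{theorem}\label{th:static}
Start from $C=\emptyset$ and call $\Refine$ on distinct nodes $c_1,c_2,\dots$, each time with a fresh walk. At the first call, also report the tail of the last step of $\gamma_{c_1}$. Each node may be chosen using earlier reports and independent randomness. Then the reports have the same joint law as if a forest $\phi\sim\mu$ had been drawn in advance and $r_\phi(c_1),\phi(c_1),\phi(c_2),\dots$ had been reported.
\end{theorem}
\begin{proof}
For a fixed sequence of nodes, extend it to an ordering of $V$ and continue to refine. By Lemma~\ref{lem:refine}, the final skeleton is a forest with law $\mu$ that agrees with all the reports.

For a deterministic adaptive strategy, a prescribed sequence of reports determines the nodes queried. Its probability equals its probability for that fixed sequence of nodes, both for the algorithm and for a forest drawn in advance. Conditioning on the independent randomness gives the general case.
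\end{proof}

\begin{example}
Let $C=\{1,2\}$, $c_1=1$, $\gamma_1=(1,3,4,2)$ and $\gamma_2=(2,3,5,3,6,\Delta)$. When node $3$ is revealed, we have $\eta_1=(3,4,2)$ and $\eta_2=(3,6,\Delta)$, so $f(1)=2$ and $f(2)=\Delta$. The new excursions are $(1,3)$, $(2,3)$ and $(3,6,\Delta)$. The parent of $3$ is $6$, and the root of $1$ is still $6$.
\end{example}

\section{Fast Query of a Random Forest for Evolving Graphs}

To use Theorem~\ref{th:static} on an evolving chain, we must produce long walks quickly and locate a given node on them. This section builds a data structure that does both.

\subsection{Problem Statement}\label{sec:problem}

An \emph{update} replaces at most two rows of the chain by supplying new samplers for them. Between updates, the user may open a \emph{session} and ask for the parents of any number of nodes, one at a time. The first query of a session also returns the root of the queried node. Queries may depend on earlier answers in the same session. The adversary is \emph{oblivious}: the updates and the query strategy of each session are fixed in advance.

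A session is \emph{exact} if its answers have the joint law they would have if they were read from one forest drawn from the current distribution $\mu$. We require no relation between the forests of different sessions.

\begin{example}\label{ex:list}
Picking a forest from the list of~\cite{SZZ24} does not give an exact session. Take two nodes, the edge $(2,1)$, and a list containing one uniform forest. Now insert $(1,2)$. With probability $1/2$, the list becomes the empty forest together with $\{(1,2)\}$. Otherwise it consists of $\{(2,1)\}$ alone. A uniformly picked member is thus $\{(2,1)\}$ with probability $1/2$, rather than $1/3$.
\end{example}

\begin{theorem}\label{th:main}
Let $1\le\beta\le n$ be given, and suppose that the chain is $\beta$-transient initially and after every update. There are
\[
Q=2^{O\left(\sqrt{\log n\,\log(\beta\log n)}\right)}
\]
and a data structure with the following guarantees against an oblivious adversary. Every session is exact. The expected preprocessing time and space are at most $nQ$. The expected amortized time per update and the expected time per query are at most $Q$.

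In place of a session, the user may request a walk from a node $x$ fixed in advance. It has law exactly $\W(x,\emptyset)$ and is returned as a balanced tree of its steps in $O(\log^3 n)$ expected time.
\end{theorem}

The space bound does not include the row samplers. The rest of this section proves the theorem and applies it to graphs.

Let $c_0$ be a large integer constant, and assume that $n$ is large in terms of $c_0$. Set
\[
\ell=\lceil\log_2n\rceil,\quad g=c_0\ell,\quad b=\lceil\beta\rceil g,\quad \Lambda=18g^2b,\quad M=8g\Lambda,
\]
\[
k=\left\lceil\sqrt{\log n/\log M}\right\rceil,\quad \rho=\lceil n^{1/k}\rceil,\quad s=(k+1)(\ell+1),\quad U_i=M^{k+2-i}\quad(0\le i\le k+1).
\]
Then $M=O(\beta\log^4n)$, $M\le n^2$, $s\le g^2$ and $U_0\le n^8$. We will obtain $Q=\widetilde O(\rho U_0)$, which has the stated form. Below, \emph{with high probability} means with probability at least $1-n^{O(1)}2^{-g}$, where the exponent of $n$ does not depend on $c_0$.

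\subsection{Levels of Stored Walks}

The structure has levels $0,\dots,k$. After $t$ updates, let $t_j$ be the largest multiple of $\rho^{k-j}$ not exceeding $t$. Level $j$ was built at time $t_j$, for the chain $P_j$ of that time. Since $t_k=t$, the current chain is $P_k$.

Let $R_0=V$. For $1\le j\le k$, let $R_j$ be the set of nodes whose rows were replaced in updates $t_{j-1}+1,\dots,t_j$. Thus
\begin{equation}\label{eq:R}
|R_j|\le2\rho^{k-j+1}\qquad(0\le j\le k).
\end{equation}
A session acts as level $k+1$, with $P_{k+1}=P_k$ and $R_{k+1}=\emptyset$. We write $\W_j$ for the stopped walk laws of $P_j$.

Level $j\le k$ has \emph{hub sets} $H_{j,0}=R_j,H_{j,1},\dots,H_{j,\ell+1}\subseteq V$. Each is at most half as large as its predecessor, so the last is empty. They need not be nested. A \emph{stored slot} is a triple $(j,a,h)$ with $h\in H_{j,a}$, and $h$ is its \emph{node}. This slot holds walks with intended law $\W_j(h,H_{j,a+1})$. For each $i$ with $j<i\le k+1$, it has a \emph{compartment} of $U_i$ walks reserved for level $i$. The total number of walks in the slot is
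\[
K_j=\sum_{i=j+1}^{k+1}U_i\in[M,\,2U_{j+1}].
\]

Algorithm~\ref{alg:walk} generates walks for level $i$ from the lower levels. At a node $x\in R_i$ it draws a new step, and we say that it uses the \emph{fresh slot} with node $x$. If a required compartment is empty, the algorithm simulates the required piece step by step in $P_i$, stopping at $H_{j,a+1}\cup H\cup R_{j+1}\cup\dots\cup R_i\cup\{\Delta\}$. This still counts as a use of the slot. There are at most $n(s+1)\le n^2$ slots available to a level.

\begin{algorithm}[ht]
\caption{$\Walk_i(x,H)$}\label{alg:walk}
\KwIn{a node $x$ and a stopping set $H\subseteq V$}
\KwOut{a walk with law $\W_i(x,H)$}
$X\gets(x)$, $(j,a)\gets(0,0)$\;
\While{$x\notin H\cup\{\Delta\}$}{
 \eIf{$x\in R_i$}{
  append to $X$ one step drawn from $P_i(x,\cdot)$\;
  $(j,a)\gets(0,0)$\;
 }{
  \If{$x\in R_{j'}$ for some $j<j'<i$}{$(j,a)\gets(j',0)$ for the largest such $j'$\;}
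  remove the next walk from compartment $i$ of slot $(j,a,x)$\;
  cut it at its first node in $H\cup R_{j+1}\cup\dots\cup R_i$, if any, and append it to $X$\;
  $a\gets a+1$\;
 }
 $x\gets$ the last node of $X$\;
}
\Return $X$\;
\end{algorithm}

The requested slot always exists. Indeed, $H_{0,0}=V$, and a piece from $(j,a,\cdot)$ that does not end the walk ends in $R_i$, in some $H_{j',0}$ with $j<j'<i$, or in $H_{j,a+1}$. The pair $(j,a)$ increases lexicographically between fresh steps. Thus at most $s$ stored slots are used in a row, and they are distinct.

\textbf{Building a level.} To build level $i\le k$, set $H_{i,0}=R_i$. For $a=0,\dots,\ell$, compute $H_{i,a+1}=\Hubs(H_{i,a})$ by Algorithm~\ref{alg:hubs} below. Then fill each slot $(i,a,h)$ by $K_i$ calls of $\Walk_i(h,H_{i,a+1})$. The procedure $\Hubs$ uses only independent coins and its own calls of $\Walk_i$, whose outputs are not stored.

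\textbf{Updates.} We log all memory writes made while building a level or running a session. Closing a session undoes its writes. After update $t$, let $i$ be the least index with $t_i=t$. We undo levels $k,k-1,\dots,i$ and then build levels $i,\dots,k$. Undoing costs no more than the original work, up to a constant factor. Because the adversary is oblivious, the state at any fixed time has the same law as if only the current levels had ever been built.

\begin{lemma}\label{lem:exact}
Fix $0\le i\le k+1$ and condition on the hub sets of the levels below $i$.
\begin{enumerate}
\item[(a)] When level $i$ begins, the walks in compartments $i,\dots,k+1$ of the lower levels are independent and have their intended laws.
\item[(b)] Given all earlier outputs and coins of level $i$, a call of $\Walk_i(x,H)$ returns a walk with law $\W_i(x,H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (a) is vacuous for $i=0$. Assume it for $i$. The chains $P_j$ and $P_i$ agree outside $R_{j+1}\cup\dots\cup R_i$. A stored walk cut as in Algorithm~\ref{alg:walk} is therefore a stopped walk of $P_i$. It has not been used before at this level, so it has this law given the past. The same holds for a piece simulated because a compartment is empty. The strong Markov property gives (b).

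Now let $i\le k$. The outputs of level $i$ depend only on the compartments numbered $i$ and on new randomness. They are therefore independent of the higher-numbered compartments of the lower levels. By (b), the construction has the same law as if every call drew a fresh walk. In that experiment, the hub sets of level $i$ are computed without looking at the walks stored at level $i$. Given the hub sets, those walks are thus independent and have their intended laws. This proves (a) for $i+1$.
\end{proof}

The output law is therefore correct whether or not a compartment runs out. We next show that compartments rarely run out.

\subsection{Selection of Hubs}

Fix a level $i\le k$ and the lower hub sets. For a trajectory from $x$ to $\Delta$, the rules of Algorithm~\ref{alg:walk} with $H=\emptyset$ determine which slots are used and at which times along the trajectory. With stopping set $H$, the uses are exactly those strictly before the first visit to $H$. A slot is used at most once per visit to its node.

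For a set $S$ of $N$ starting nodes, define the \emph{load} of a slot $z$ by
\[
\lambda_H(z)=\sum_{x\in S}\E\min\{b,\ \text{number of uses of $z$ by }\Walk_i(x,H)\}.
\]
Loads cannot increase when $H$ grows. We seek a small set $H$ for which all loads are at most $\Lambda$. Trial walks from all of $S$ could themselves exhaust a compartment. Algorithm~\ref{alg:hubs} therefore starts them at a low rate, and doubles the rate after each phase of load reduction.

\begin{algorithm}[ht]
\caption{$\Hubs(S)$}\label{alg:hubs}
\KwIn{a set $S$ of $N$ nodes}
\KwOut{a set $H$ with $|H|\le N/2$}
$H\gets\emptyset$\;
\If{$Nb\le\Lambda$}{\Return $H$\;}
$q\gets\lceil8Nb/\Lambda\rceil$\;
\For{$\theta=2^{-\ell},2^{-\ell+1},\dots,1$}{
 $B\gets$ the set of all slots, represented implicitly\;
 \For{$g$ rounds}{
  for each $x\in S$, independently with probability $\theta$, call $\Walk_i(x,H)$\;
  $Y(z)\gets$ the sum over these calls of $\min\{b,\text{number of uses of }z\}$\;
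  $B\gets\{z\in B:Y(z)>\Lambda/2\}$\;
  \If{$B\ne\emptyset$}{add to $H$ the nodes of $q$ independent uniform elements of $B$\;}
 }
}
\Return $H$\;
\end{algorithm}

\begin{lemma}\label{lem:hubs}
Algorithm~\ref{alg:hubs} always returns a set with $|H|\le N/2$. With high probability, this set satisfies $\lambda_H(z)\le\Lambda$ for every slot $z$, and $Y(z)\le4\Lambda$ holds for every slot in every round.
\end{lemma}
\begin{proof}
If $Nb\le\Lambda$, the claims are immediate. Otherwise $q\le9Nb/\Lambda$. There are at most $g^2$ rounds, so $|H|\le9g^2Nb/\Lambda=N/2$.

Given the past, $Y(z)$ is a sum of independent variables in $[0,b]$, and its mean is $\theta\lambda_H(z)$. Since $\Lambda/b=18g^2$, Chernoff bounds show that each of the following implications fails with probability at most $e^{-g}$:
\begin{align}
\theta\lambda_H(z)>\Lambda&\ \Longrightarrow\ Y(z)>\Lambda/2,\label{eq:a}\\
\theta\lambda_H(z)\le\Lambda/4&\ \Longrightarrow\ Y(z)\le\Lambda/2,\label{eq:b}\\
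\theta\lambda_H(z)\le2\Lambda&\ \Longrightarrow\ Y(z)\le4\Lambda.\label{eq:c}
\end{align}
With high probability, they hold for all slots and rounds.

We claim that, with high probability, $B$ is empty at the end of each phase. Consider a round that draws $q$ elements of $B$ and enlarges $H$ to $H'$. For any fixed trajectory, list the distinct slots of $B$ that it uses, in order of first use. The $p$-th of them is used before the trajectory reaches $H'$ only if none of the first $p$ was drawn. The expected number of distinct slots of $B$ used before reaching $H'$ is thus at most
\[
\sum_{p=1}^{|B|}\left(1-\frac p{|B|}\right)^q\le\frac{|B|}{q+1}.
\]
Average over the trajectory and sum over $S$. This gives
\[
\E\sum_{z\in B}\lambda_{H'}(z)\le\frac{Nb|B|}{q}\le\frac{\Lambda|B|}{8}.
\]
In expectation, at most $|B|/2$ slots of $B$ therefore have load above $\Lambda/4$. If~\eqref{eq:b} holds in the next round, only these slots can remain in $B$.

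Let $Z_p$ be the size of $B$ after round $p$ of the phase if~\eqref{eq:b} has held so far, and zero otherwise. Then $Z_1\le n^2$ and $\E Z_{p+1}\le\E Z_p/2$. Hence $\Pr(Z_g\ge1)\le n^22^{1-g}$, which proves the claim.

Assume these events. By~\eqref{eq:a} and monotonicity, a slot removed from $B$ satisfies $\theta\lambda_H(z)\le\Lambda$ for the rest of its phase. So every slot satisfies this inequality at the end of every phase. For $\theta=1$, this is the required bound on the loads.

After the rate is doubled, $\theta\lambda_H(z)\le2\Lambda$ holds throughout the next phase. It also holds in the first phase, where $\theta\lambda_H(z)\le2^{-\ell}Nb\le b$. Now~\eqref{eq:c} gives the bound on $Y(z)$.
\end{proof}

\begin{lemma}\label{lem:supply}
With high probability, building level $i\le k$ uses each slot, stored or fresh, at most $U_i$ times.
\end{lemma}
\begin{proof}
There are $n^{O(1)}$ calls. By~\eqref{eq:tail}, with high probability none of their outputs visits a node more than $b$ times. Truncation at $b$ then has no effect.

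For each $a$, Lemma~\ref{lem:hubs} bounds the number of uses of a slot inside $\Hubs(H_{i,a})$ by $4g^2\Lambda$. Given loads at most $\Lambda$, the truncated number of uses by the subsequent storing calls is a sum of independent variables in $[0,b]$ with mean at most $K_i\Lambda$. By the Chernoff bound, it is at most $2K_i\Lambda$ with high probability. There are at most $g$ values of $a$, and $K_i\ge M\ge2g^2$. The total is therefore at most
\[
g\Lambda(4g^2+2K_i)\le4g\Lambda K_i\le8g\Lambda U_{i+1}=U_i.\qedhere
\]
\end{proof}

\subsection{Parent Queries}

A session begins with $C=\emptyset$ and applies $\Refine$ to walks produced by $\Walk_{k+1}$. A long session could exhaust a slot that many of its walks use. Algorithm~\ref{alg:parent} prevents this by revealing a few extra nodes, at which later walks stop. The extra nodes are selected from a second, independent walk, so their selection carries no information about the unreported parts of the skeleton.

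\begin{algorithm}[ht]
\caption{$\Parent(v)$}\label{alg:parent}
\KwIn{a node $v$}
\KwOut{the parent of $v$, and its root if this is the first query}
$c\gets v$\;
\While{$c\notin C$}{
 $X\gets\Walk_{k+1}(c,C)$, $X'\gets\Walk_{k+1}(c,C)$\;
 \If{$C=\emptyset$}{report the tail of the last step of $X$ as the root of $v$\;}
 $\Refine(c,X)$\;
 draw $p$ uniformly from $\{1,\dots,2s\}$\;
 \If{$X'$ used at least $p$ slots}{$c\gets$ the node of the $p$-th slot used by $X'$\;}
}
\Return the second node of $\gamma_v$\;
\end{algorithm}

\begin{lemma}\label{lem:session}
Every session is exact. Each query makes at most two iterations in expectation. With high probability, a session uses each slot at most $U_{k+1}$ times, however many queries it contains.
\end{lemma}
\begin{proof}
Condition on all hub sets. By Lemma~\ref{lem:exact}, $X$ and $X'$ are fresh independent samples of $\W_k(c,C)$. We may therefore regard $X'$ and $p$ as generated from $(c,C)$ by randomness independent of the walks passed to $\Refine$. The choice of nodes, including the extra ones, is then a strategy allowed by Theorem~\ref{th:static}. This proves exactness.

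Since $R_{k+1}=\emptyset$, a walk uses at most $s$ slots, each at most once. An iteration is thus followed by another with conditional probability at most $1/2$. This proves the second claim.

Fix a slot $z$ with node $h$. Call an iteration \emph{charged} if $X$ or $X'$ uses $z$. Given the past, these two walks have the same law. Given also that the iteration is charged, $X'$ uses $z$ with probability at least $1/2$. Hence $p$ selects $z$ with conditional probability at least $1/(4s)$. When that happens, $h$ belongs to $C$ after at most one more iteration, and $z$ is never used again.

The probability of more than $4sg+1$ charged iterations is therefore at most $(1-1/(4s))^{4sg}\le e^{-g}$. Outside this event, $z$ is used at most $8sg+2\le M=U_{k+1}$ times. A union bound over the slots completes the proof.
\end{proof}

\subsection{Algorithm Details and Running Time}

Each sampled step is a separate record, and each node keeps a list of the records whose tail it is. A walk is a balanced binary tree of records that supports splitting and concatenation. Records are moved between walks and are never copied. From a record, we can find the walk containing it and its position in logarithmic time.

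A record has two marks, and each subtree stores whether it contains a marked record. When level $i$ begins, we set the first mark on every existing record with tail in $R_i$. A walk carries no first mark when it is stored, because its old pieces were cut before such marks and its other steps are new. So during level $i$, a step of a stored level-$j$ walk has the first mark exactly when its tail lies in $R_{j+1}\cup\dots\cup R_i$.

The second mark indicates that the tail lies in the current stopping set, $H$ or $C$. We set it when a node enters that set and clear it when the set is no longer in use. With these marks, cutting and appending a stored walk takes logarithmic time.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Exactness follows from Lemmas~\ref{lem:exact} and~\ref{lem:session}. For the running time, first assume that the bounds on slot use in Lemmas~\ref{lem:supply} and~\ref{lem:session} hold for all current levels and the current session. Then no empty compartment is requested, so records are created only through fresh slots. Each node is thus the tail of at most $\sum_iU_i\le2U_0$ records, and marking or unmarking a node takes $\widetilde O(U_0)$ time.

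\emph{Updates.} Building level $i$ marks and unmarks $O(|R_i|)$ nodes, since the hub sets shrink geometrically. It makes at most $2|R_i|(K_i+g^2)$ calls and draws at most $|R_i|U_i$ fresh steps. At most $s$ stored pieces follow the start of a call or a fresh step. The counts $Y(z)$ are kept only for slots that are used. The level therefore takes $\widetilde O((1+|R_i|)U_0)$ time and space, including its log.

Level $i$ is rebuilt once every $\rho^{k-i}$ updates. By~\eqref{eq:R}, the amortized update time is $\widetilde O(\rho U_0)$. Since $|R_i|\le n$, the preprocessing time and the space of the levels are $\widetilde O(nU_0)$.

\emph{Queries.} Keep the arrows of the skeleton in a dynamic tree structure~\cite{ST83} on $C\cup\{\Delta\}$. To run $\Refine(c,X)$, scan the records with tail $c$. This finds $J$, the first and last visits to $c$ on each excursion, and the last visit on $X$. In particular, $|J|\le2U_0$. After the arrows leaving $J$ are cut, one root query in the dynamic tree identifies the block of any node. So $f$, the selected path and the new arrows are computed with $O(1+|J|)$ tree operations.

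One iteration of Algorithm~\ref{alg:parent} thus takes $\widetilde O(U_0)$ time, and a query makes at most two iterations in expectation. A session has at most $n$ iterations, so its space is $\widetilde O(nU_0)$. A request for a whole walk is one call of $\Walk_{k+1}(x,\emptyset)$ and takes $O(s\log n)=O(\log^3n)$ time.

\emph{The exceptional event.} The assumed bounds fail with probability at most $n^{O(1)}2^{-g}$. Let $Z$ be the number of records created by the current levels and session. Each record was created as part of the output of one of $n^{O(1)}$ calls. By Lemma~\ref{lem:exact} and~\eqref{eq:tail}, $\E Z^4\le n^{O(1)}$. Building a level or answering a query always takes at most $n^{O(1)}(1+Z)^2$ time and space. None of these exponents depends on $c_0$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(1)$ to each expectation when $c_0$ is large enough.
\end{proof}

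\begin{corollary}\label{cor:graphs}
Against an oblivious adversary, the following hold under edge insertions and deletions.
\begin{enumerate}
\item[(a)] For simple unweighted digraphs, exact sessions for a uniform spanning converging forest can be supported with expected amortized update time and expected query time $2^{O(\sqrt{\log n\log\log n})}$.
\item[(b)] Suppose that an unweighted undirected graph on $V\cup\{\Delta\}$ stays connected and always satisfies $d_vR_{\mathrm{eff}}(v,\Delta)\le\beta$ for all $v\in V$, where $R_{\mathrm{eff}}$ is effective resistance and $\beta=n^{o(1)}$ is given. Then exact sessions for a uniform spanning tree, oriented towards $\Delta$, can be supported with expected amortized update time and expected query time $n^{o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Keep each adjacency list in an array with a dictionary of positions. An edge update then replaces at most two row samplers in $O(\log n)$ amortized time. Part (a) follows from Lemma~\ref{lem:two} and Theorem~\ref{th:main}. For (b), use the simple random walk absorbed at $\Delta$. Every spanning tree has weight $\prod_vd_v^{-1}$, and the expected number of visits from $v$ to itself is $d_vR_{\mathrm{eff}}(v,\Delta)$~\cite[Chapter~2]{LP16}.
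\end{proof}

Part (b) applies, for example, to bounded-degree graphs that contain a spanning square grid, where $\beta=O(\log n)$. In part (a), independent copies of the structure return independent samples of $r_\phi(i)$. This is the input that the static analysis of \textsc{SFQ} and \textsc{SFQPlus} in~\cite{SZZ24} assumes, and it is now available after any number of oblivious updates.

\section{Necessity of Bounded Returns}

We finally show that the hypothesis on returns cannot be dropped for general chains, assuming the online matrix--vector (OMv) conjecture. We use the following consequence of that conjecture~\cite[Section~2]{HKNS15}. Suppose that an algorithm preprocesses a Boolean $N\times N$ matrix $\mathbf B$ in polynomial time. It then receives $N$ pairs $(\mathbf u,\mathbf v)$ of Boolean vectors, and must decide whether $\mathbf u^\top\mathbf B\mathbf v>0$ before seeing the next pair. For no $\epsilon>0$ can it do so in total time $O(N^{3-\epsilon})$ with error probability at most $1/3$.

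\begin{theorem}\label{th:lower}
Fix $0<\delta\le1$ and $0<\epsilon<1/2$, and let $\beta=n^\delta$. Under the OMv conjecture, no data structure with polynomial preprocessing time supports exact sessions on all evolving $\beta$-transient chains with expected amortized update time and expected query time $O(\beta^{1/2-\epsilon})$. This holds even for an oblivious adversary and sessions of one query.
\end{theorem}
\begin{proof}
Let $N=\lfloor\sqrt{\beta/10}\rfloor$ and $p=1/(10N^2)$. Use nodes $o,x_1,\dots,x_N,y_1,\dots,y_N$, and let all remaining nodes move directly to $\Delta$. The rows are as follows.
\begin{itemize}
\item Node $o$ moves to $\Delta$ with probability $p$, and otherwise to a uniform $x_i$.
\item If $u_i=0$, node $x_i$ moves to $o$. If $u_i=1$, it draws a uniform $j$ and moves to $y_j$ when $B_{ij}=1$, and to $o$ otherwise.
\item Node $y_j$ moves to $\Delta$ if $v_j=1$, and to $o$ otherwise.
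\end{itemize}
Every cycle passes through $o$, so every return probability is at most $1-p$. The chain is thus always $\beta$-transient. Each node has at most two possible rows, whose samplers can be prepared in advance. A new pair of vectors requires at most $2N$ updates.

By Theorem~\ref{th:static}, the parent of $o$ has the law of the node that follows the last visit to $o$ on a walk from $o$. Hence
\[
\mu(\phi(o)=\Delta)=\frac{p}{p+(1-p)\,\mathbf u^\top\mathbf B\mathbf v/N^2}.
\]
This equals $1$ if $\mathbf u^\top\mathbf B\mathbf v=0$, and is at most $1/10$ otherwise. For each pair, query the parent of $o$ in $O(\log N)$ independent copies. This decides all $N$ pairs with error probability at most $1/6$, in expected total time $O(N^2\beta^{1/2-\epsilon}\log N)=O(N^{3-2\epsilon}\log N)$. The preprocessing time is polynomial in $N$. Stopping the computation at a large constant times its expected time adds at most $1/6$ to the error probability, contradicting the conjecture.
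\end{proof}

\section{Conclusions}

We gave exact local access to a uniform spanning converging forest of any evolving simple unweighted digraph, with subpolynomial expected amortized update time and expected query time against an oblivious adversary. The construction extends to every absorbing chain with subpolynomially many expected returns. Under the OMv conjecture, it cannot extend to all chains with polynomially many returns.

Our forest is implicit, and only the first queried node of a session has its root reported directly. It remains open whether joint root queries can be answered equally fast, whether updates may depend on earlier answers, and whether polylogarithmic time is possible for parent queries.

\end{document}
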